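# When Short Random Walks Match Neighborhood Sampling: A Characterization of Bounded Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Universality theorems for random walk neural networks (RWNNs) let the walk grow with the size or the degrees of the input. We ask what a fixed number of steps can compute. On every graph class of **bounded expansion**, including planar graphs of unbounded degree, we prove that uniform walks of constant length simulate every constant-query neighborhood sampler, and hence every mean-aggregation message passing network. The walks are recorded with anonymization, named neighbors and capped degrees, and a constant number of predictions is averaged. The approximation holds at the graph level and on average over vertices.

For subgraph-closed classes we prove the converse, even against adaptive walks that can jump back to any fixed number of bookmarked vertices. Among these classes, a walk with one bookmark succeeds in $n^{o(1)}$ steps precisely on the nowhere dense ones. Finally, we show that the simulation by uniform walks fails on planar graphs if named neighbors are omitted or backtracking is forbidden, and that its total cost must be exponential in a power of the inverse accuracy.

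## 1 Introduction

Message passing neural networks (MPNNs) that average over neighbors can be evaluated approximately on arbitrarily large graphs at a fixed cost. One samples a few neighbors of a vertex, then a few neighbors of each of those, and runs the network on the resulting tree (Hamilton et al., 2017). The same branching exploration underlies constant-query property testing in sparse graphs (Czumaj et al., 2020).

A random walk neural network (RWNN) sees a graph through a path instead of a tree. Kim et al. (2025) formalized this model and proved it universal once the walk is long enough to cover the graph, or a ball around a queried vertex. To shorten the walk they introduced named neighbors, and they used the minimum degree local rule (MDLR) and non-backtracking. The required length still grows with the size or the degrees of the graph, while the context of a reader network is fixed. They left open what can be computed from walks that are too short to cover.

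We study this question for a budget that does not depend on the graph. If degrees are bounded, a walk traces any given small tree with constant probability. Without a degree bound, a walk that steps to a hub will almost never return to where it came from, so it cannot branch. This raises three questions. First, on which graphs can a path nevertheless stand in for a tree? Second, can a more elaborate walk enlarge that family? Third, which design choices matter in this regime?

**Table 1.** Total steps for approximating mean-aggregation MPNNs to fixed accuracy on a subgraph-closed class (Theorem 3.4). For each fixed number of bookmarks, the lower bounds hold for some MPNN.

| Class | Sufficient | Necessary |
|---|---|---|
| Bounded expansion (e.g. planar, minor-free) | $O(1)$, uniform walks | |
| Nowhere dense, unbounded expansion | $n^{o(1)}$, one bookmark | unbounded |
| Not nowhere dense (e.g. 2-degenerate) | | $\Omega(n^{1/4})$ |

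**Contributions.** Our main theorem turns any adaptive constant-query sampler into an RWNN that runs uniform walks (Theorem 3.1). For a fixed sampler, the length is polynomial in the inverse accuracy and in a weak coloring number of the graph. It has no other dependence on size or degrees.

We then prove a lower bound for adaptive walks with boundedly many bookmarks (Theorem 3.3). Together with a simulation that uses a movable restart point (Theorem 3.2), this gives Table 1. Thus both main boundaries of graph sparsity theory, bounded expansion and nowhere denseness, are also boundaries for learning from walks.

Lastly, we examine the design choices. Named neighbors, introduced to reduce cover times, turn out to change what is computable at constant length. Non-backtracking, which often helps with covering, destroys the simulation on planar graphs (Theorem 3.5). For uniform walks, an exponential total cost is unavoidable (Theorem 3.6).

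## 2 Random Walk Neural Networks and Samplers

Graphs are finite and simple, may be disconnected, and may carry vertex attributes from a fixed finite set. We write $n=|V(G)|$ and $d(v)=\max(1,\deg v)$. The uniform walk has transition probabilities $P(u,v)=1/d(u)$ for adjacent $u,v$, and $P(v,v)=1$ at isolated vertices. All proofs are in Appendix A.1.

The **view** of a tuple of vertices states which entries are equal, which are adjacent, and the attribute and degree of each entry. The **$D$-capped view** replaces each degree by its minimum with $D$. Views are invariant under isomorphism.

### 2.1 Walks

A **plain RWNN of length $l$** has the three components identified by Kim et al. (2025).

1. **Random walk algorithm.** It runs one or more independent uniform walks of fixed lengths, called segments, with at most $l$ steps in total. The first starts at the input vertex $v$, and the others start at uniform vertices.
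2. **Recording function.** It returns the $l$-capped view of the visited sequence. Anonymization supplies the equalities, and named neighbors supply the adjacencies.
3. **Reader neural network.** It maps the record to a real number $X(G,v)$. There are finitely many records, so an MLP can realize any such map.

We write $X(G)$ for the prediction when $v$ is uniform.

For lower bounds we allow a stronger model. A **$k$-bookmark walker** starts at a uniform vertex and has $k$ bookmarks, each of which it may reset to its current position at any time. In one step it moves according to $P$, jumps to a uniform vertex, or jumps to a bookmark. Its choices and its output may depend on private coins and on the uncapped view of everything visited. An ensemble of graph-level predictions of a plain RWNN is a walker with no bookmarks.

A randomized predictor **$\epsilon$-approximates** a graph function $\phi$ on a set of graphs if $\mathbb E|X(G)-\phi(G)|\le\epsilon$ for each of them.

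### 2.2 Samplers

**Definition 2.1.** A *$q$-sampler* draws vertices $x_1,\dots,x_q$, where $x_1=v$ is its input. Each later vertex is either uniform or a $P$-step from any earlier vertex. These choices, and a final output in $[-1,1]$, may depend on private coins and on the $q$-capped view so far. The *value* of the sampler at $(G,v)$ is its expected output.

A function $\phi(G,v)$ is *samplable* if it is a limit of values of samplers, uniformly in $G$ and $v$. We put $\phi(G)=\frac1n\sum_v\phi(G,v)$.

For a rooted tree $S$, a *tree sample of shape $S$* places each child at an independent $P$-step from its parent.

By an MPNN we always mean a mean-aggregation network

$$
h^{t+1}(v)=U_t\Big(h^t(v),\ \sum_uP(v,u)\,M_t\big(h^t(v),h^t(u)\big)\Big),\qquad 0\le t<T. \tag{1}
$$

Here $U_t$ and $M_t$ are continuous maps between Euclidean spaces, and $h^0(v)$ depends on the attribute of $v$ and its degree up to a fixed cap. The last update takes values in $[-1,1]$, and $\phi(G,v)=h^T(v)$. This includes softmax attention over neighbors with continuous scores.

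**Proposition 2.2.** Every MPNN is samplable.

### 2.3 Sparse Graph Classes

Let $H^{(r)}$ be obtained from $H$ by subdividing each edge exactly $r$ times, and let $\mathcal C$ be closed under subgraphs.

- $\mathcal C$ has **bounded expansion** if, for each $r\ge0$, the graphs $H$ with $H^{(r)}\in\mathcal C$ have bounded average degree.
- $\mathcal C$ is **nowhere dense** if, for each $r\ge0$, some complete graph $K_N$ has $K_N^{(r)}\notin\mathcal C$.

An arbitrary class has these properties if its closure under subgraphs does. Every proper minor-closed class has bounded expansion.

Given a linear order on $V(G)$, let $R_r(x)$ be the set of vertices $y$ for which some path from $x$ to $y$ of length at most $r$ has $y$ as its largest vertex. This set contains $x$. The **weak coloring number** $\mathrm{wcol}_r(G)$ is the minimum over orders of $\max_x|R_r(x)|$.

We use two published facts (Zhu, 2009; Nešetřil and Ossona de Mendez, 2012). For each fixed $r$, the number $\mathrm{wcol}_r$ is bounded on a class of bounded expansion, and it is $n^{o(1)}$ on a nowhere dense class.

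## 3 Analysis

### 3.1 Expressive Power

We first show that the mean predictor of a plain RWNN can reproduce any sampler.

**Theorem 3.1.** Let $\phi$ be the value of a $q$-sampler, let $c\ge1$, and let $0<\epsilon<1$. There is a plain RWNN $X$ of length $l\le C_q(c^2/\epsilon)^q$, with $|X|\le2^l$, such that every graph with $\mathrm{wcol}_q(G)\le c$ satisfies

$$
\frac1n\sum_v\big|\mathbb EX(G,v)-\phi(G,v)\big|\le\epsilon .
$$

The constant $C_q$ depends only on $q$. If the sampler draws no uniform vertices, a single segment suffices.

Averaging $\lceil4^l/\epsilon^2\rceil$ predictions therefore gives expected error at most $2\epsilon$, both at the graph level and at a uniformly chosen vertex.

The idea is as follows. Each set $R_q(x)$ is small, so a walk that moves upward from $x$ to $y\in R_q(x)$ typically had a substantial probability $\rho$ of doing so. A sampled tree can be traversed so that every return trip is such an upward move. This distorts the law of the tree by unknown factors $\rho$.

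Named neighbors let us measure these factors. An excursion that leaves $x$, passes next to $y$ and comes back to $x$ reveals a way of reaching $y$ without taking it. Repeated excursions give unbiased estimates of the powers of $\rho$, and a polynomial in $\rho$ cancels the distortion. The excursions have return trips of their own, which we correct recursively.

Theorem 3.1 also applies to property testers that use random vertices and random neighbors. On a class of bounded expansion, any such constant-query tester can be replaced by one that only reads records of uniform walks, with two-sided error. For example, by Esperet and Norin (2022), every monotone property of a proper minor-closed class can be tested in this way.

If the walk may move its restart point, the total cost becomes polynomial.

**Theorem 3.2.** Let $S$ be a rooted tree with $q$ nodes and diameter at most $r$, where $r\ge1$, and let $c\ge1$ and $0<\epsilon<1$. There is a one-bookmark walker with $O(q^6c^4/\epsilon^3)$ steps that selects a tuple of visited vertices, or reports failure. Whenever $\mathrm{wcol}_r(G)\le c$, the result is within total variation distance $\epsilon$ of a tree sample of shape $S$ with a uniform root.

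In the other direction, subdivisions of graphs with large minimum degree defeat any fixed number of bookmarks.

**Theorem 3.3.** For every $k\ge0$ and $r\ge2$ there are an MPNN $\phi$ and constants $\epsilon,\alpha,D_0>0$ with the following property. If $H$ has minimum degree $D\ge D_0$, every $k$-bookmark walker that $\epsilon$-approximates $\phi$ on the spanning subgraphs of $H^{(r)}$ needs at least $\alpha\sqrt D$ steps. No attributes are used.

In these graphs every edge has an end of degree at most two. Hence MDLR, non-backtracking and node2vec walks can be implemented by rejection sampling, with one bookmark and constant expected overhead. Restarts take one more bookmark. The bound therefore applies to all of these walks, with adjusted constants.

Combining the three theorems gives the classification.

**Theorem 3.4.** Let $\mathcal C$ be closed under subgraphs.

1. If $\mathcal C$ has bounded expansion, then for every samplable $\phi$ and $\epsilon>0$, a fixed finite ensemble of a plain RWNN $\epsilon$-approximates $\phi$ on all of $\mathcal C$.
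2. If it does not, then for every $k$ there are an MPNN $\phi$ and $\epsilon>0$ such that no $k$-bookmark walker with boundedly many steps $\epsilon$-approximates $\phi$ on $\mathcal C$.
3. If $\mathcal C$ is nowhere dense, then for every samplable $\phi$ and $\epsilon>0$, a one-bookmark walker $\epsilon$-approximates $\phi$ in $n^{o(1)}$ steps on the members with at most $n$ vertices.
4. If it is not, then for every $k$ there are an MPNN $\phi$ and $\epsilon>0$ for which $k$-bookmark walkers need $\Omega(n^{1/4})$ steps on those members.

### 3.2 Named Neighbors, Non-backtracking, and Ensembling

The proof of Theorem 3.1 uses closed excursions and the adjacencies that they reveal. Neither can be dropped. In this subsection, walks have fixed lengths and start at independent uniform vertices. Each may restart at its own origin, periodically or with a fixed probability.

**Theorem 3.5.** There are an MPNN $\phi$ and attributed planar graphs $G_N,G'_N$ with $\phi(G_N)=0$ and $\phi(G'_N)\to1$ for which the following holds. For any fixed number of walks, the total variation distance between the records on $G_N$ and on $G'_N$ tends to zero in both of these settings:

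- The walks are uniform or MDLR, and the record has anonymous names, attributes and exact degrees, but no named neighbors.
- The walks are non-backtracking uniform or non-backtracking MDLR, and the record is the full view.

The second setting includes the default configuration of Kim et al. (2025). At constant length, ordinary uniform walks with capped degrees in the record thus solve planar tasks that this configuration cannot.

The exponential cost of the ensemble after Theorem 3.1 is also inherent.

**Theorem 3.6.** There is a $14$-sampler with value $\phi$ such that any predictor that reads a capped view of uniform walks, and $\epsilon$-approximates $\phi$ on attributed graphs of treedepth at most five, needs $\exp(\Omega(\epsilon^{-1/4}))$ steps in total as $\epsilon\to0$.

These graphs have $\mathrm{wcol}_r\le5$ for all $r$. The cost of this task is therefore $\exp(\epsilon^{-\Theta(1)})$ for uniform walks and polynomial in $1/\epsilon$ with one bookmark.

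## 4 Related Work

**Random walks for learning on graphs.** Anonymous walks were introduced by Micali and Zhu (2016). CRaWl (Tönshoff et al., 2023) and NeuralWalker (Chen et al., 2025) record equalities and adjacencies within a window, and named neighbors (Kim et al., 2025) record them along the whole walk. The universality results of Kim et al. (2025) and Tichelman et al. (2026) concern graphs or balls of bounded size. Ito et al. (2025) compare RWNNs without positional encodings to MPNNs, obtaining equality under full coverage and a loss under partial coverage. We ask for one model that works at all sizes, in the spirit of uniform expressivity (Rosenbluth et al., 2023).

**Testing in sparse graphs.** The closest result to Theorem 3.1 is that of Czumaj et al. (2019), who showed that constant-length walks test bipartiteness in planar graphs of unbounded degree. Later testers use branching exploration (Czumaj and Sohler, 2019; Esperet and Norin, 2022; Humeau et al., 2025; Lachish et al., 2026), which Czumaj et al. (2020) showed to be canonical. The idea that sparsity makes certain vertices reachable with constant probability comes from this line of work. Those testers need to find a witness, whereas a simulation must reproduce a probability law. Bounded expansion does not characterize constant-query testability of subgraph-freeness (arXiv:2612.17630), in contrast with Theorem 3.4.

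**Paths, trees and pebbles.** Bookmark walkers are randomized relatives of jumping automata on graphs (Cook and Rackoff, 1980). The gap between path and tree counts was studied by Dell et al. (2018). Lemma A.3 uses the parity construction of Cai et al. (1992), as analyzed by Roberson (2022). That lemma is known in substance (Seppelt, 2024), and we include a short proof. Theorem 3.6 uses the standard duality between moment matching and polynomial approximation (see Wu and Yang, 2016).

## 5 Conclusion

Among subgraph-closed classes, bounded expansion is the exact condition under which boundedly many walk steps can replace neighborhood sampling. Where it holds, uniform walks with named neighbors and capped degrees suffice. Where it fails, no fixed number of bookmarks does. Design choices that help a walk cover a graph can also reduce what a short walk computes.

## A Appendix

### A.1 Proofs

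Let $V=V(G)$ and $\pi(v)=d(v)/\sum_ud(u)$. The walk is reversible: $d(u)P(u,v)=d(v)P(v,u)$. If $\mathrm{wcol}_1(G)\le c$, then $|E(G)|\le(c-1)n$, so

$$
1/n\le2c\,\pi(v)\quad\text{for all }v. \tag{2}
$$

For a tree $S$, a node $a$ and $\bar x\in V^S$, put

$$
\mu_{S,a}(\bar x)=\prod_{i\to j}P(x_i,x_j),
$$

with the edges of $S$ directed away from $a$. Given $x_a$, this is the law of a tree sample rooted at $a$. By reversibility, $\mu_S(\bar x):=\pi(x_a)\mu_{S,a}(\bar x)$ does not depend on $a$. Its marginal on a subtree $S'$ is $\mu_{S'}$.

The choices of a $q$-sampler form one of at most $q!$ rooted forests $F$ on $\{1,\dots,q\}$. Its value is therefore

$$
\phi(G,v)=\sum_F\mathbb E\,\Psi_F(\bar x). \tag{3}
$$

Here $\bar x$ consists of independent tree samples for the components of $F$, with $x_1=v$ and the other roots uniform. The function $\Psi_F$ is the probability of making the choices $F$ along $\bar x$, multiplied by the expected output given those choices. It depends only on the $q$-capped view, and $|\Psi_F|\le1$.

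#### A.1.1 Proof of Proposition 2.2 (Section 2.2)

Draw a tree sample on the complete $b$-ary tree of depth $T$, and evaluate (1) with averages over children in place of $P$. True and estimated states lie in compact sets that depend only on the network, and all maps are bounded and uniformly continuous there.

We use induction on $t$. Consider a node of depth at most $T-t$, and condition on its vertex. The expected error of its layer-$t$ state tends to zero as $b\to\infty$, uniformly in the graph and the vertex. Indeed, the average of $b$ true messages has variance $O(1/b)$, and uniform continuity controls the errors from the previous layer. Taking $t=T$ at the root proves the claim. ∎

#### A.1.2 Proof of Theorem 3.1 (Section 3.1)

Fix an integer $J\ge\max(q,2)$. We first set up a calculus of quantities that a walk estimates without bias.

Let $\bar x=(x_i)_{i\in I}$ be vertex variables, let $A\subseteq I$, and let $a,b\in A$. A **term from $a$ to $b$ through $A$**, of length $m\ge0$, is a function

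$$
\bar x\ \longmapsto\ \sum_{v_0,\dots,v_m}\Phi(v_0,\dots,v_m,\bar x)\prod_{t=1}^mP(v_{t-1},v_t). \tag{4}
$$

The sum is over sequences with $v_0=x_a$, $v_m=x_b$, and $v_{t_i}=x_i$ for all $i\in A$, at fixed times $t_i$. The function $\Phi$ depends only on the $J$-capped view of its arguments, and $|\Phi|\le1$. Neither $\Phi$ nor the times depend on $G$. Note that $\Phi$ may refer to variables outside $A$.

- A **route of cost $L$** from $a$ to $b$ through $A$ is a sum of at most $2^L$ such terms, each of length at most $L$.
- A **loop at $a$** is a route from $a$ to $a$ through $\{a\}$.
- A **weight of cost $L$ on $A$** is a sum of at most $2^L$ products of loop terms at indices in $A$, each product having total length at most $L$.

For example, $P(x_a,x_b)$ is a route of cost $1$. A function of the $J$-capped view of $\bar x$ that is bounded by $1$ is a loop of cost $0$. Costs add when weights are multiplied.

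**Lemma A.1.**

1. The product of a route from $a$ to $b$ through $A$ and a route from $b$ to $e$ through $A'$ is a route from $a$ to $e$ through $A\cup A'$. Costs add.
2. The product of a route through $A$ and a weight on $A$ is a route through $A$ with the same ends. Costs add.
3. Summing a route from $a$ to $b$ through $A$ over $x_i$, for $i\in A\setminus\{a,b\}$, gives a route through $A\setminus\{i\}$ of the same cost.

*Proof.* It suffices to treat single terms. For (1), concatenate the two vertex sequences. For (2), insert the closed sequence of each loop at $i$ into the main sequence at time $t_i$. In both cases the transition probabilities multiply. The equalities needed to split the new sequence again are conditions on its view, so they can be absorbed into $\Phi$. For (3), substitute $v_{t_i}$ for $x_i$. ∎

Now let $G$ have an order $\le$ for which all sets $R(x)=R_q(x)$ have size at most $c$. This order is used only to bound errors. A tuple $\bar x\in V^S$ **respects** a linear order $\prec$ on the nodes of $S$ if $i\prec j$ implies $x_i\le x_j$.

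**Lemma A.2.** Let $S$ be a tree with $s\le q$ nodes, linearly ordered by $\prec$, with largest node $\tau$. Put $L_s=(8J)^{s-1}$. There is a function $\chi:V^S\to[0,1]$ such that:

- **(a)** $\chi$ is a weight on $S$ of cost $L_s$;
- **(b)** for every node $a$, the function $\chi\mu_{S,a}$ is a route from $a$ to $\tau$ through $S$ of cost $L_s$;
- **(c)** $\displaystyle\sum_{\bar x\text{ respects }\prec}(1-\chi(\bar x))\,\mu_S(\bar x)\le4^sc/J$.

The expressions in (a) and (b) depend only on $S$, $\prec$ and $J$.

*Proof.* For $s=1$ take $\chi=1$. Let $s\ge2$ and write $L=L_{s-1}$.

Choose a neighbor $j$ of $\tau$. Deleting the edge $\tau j$ leaves trees $S_1\ni\tau$ and $S_2\ni j$. Let $g$ be the largest node of $S_2$, and let $S_3$ be the path from $g$ to $j$, possibly a single node. The largest node of $S_3$ is $g$. Induction gives functions $\chi_1,\chi_2,\chi_3$ for these three ordered trees.

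**The connecting probability.** Put $\lambda(x)=\mathbf 1[\deg x<J]$ and $\hat P(x,y)=\lambda(x)P(x,y)$. Both are functions of the $J$-capped view. With fresh variables $\bar y$, define

$$
\rho=\rho(x_g,x_\tau)=\sum_{\bar y\in V^{S_3}:\,y_g=x_g}\chi_3(\bar y)\,\mu_{S_3,g}(\bar y)\,\hat P(y_j,x_\tau).
$$

Then $0\le\rho\le1$. This quantity has three representations.

**(i)** *It is a loop at $g$ of cost $L$.* By (b) for $S_3$, the function $\chi_3\mu_{S_3,g}$ is a route from $g$ to $g$. Multiply it by the view function $\hat P(y_j,x_\tau)$ and sum out the fresh variables. This is the step that needs named neighbors, since the loop refers to $x_\tau$ without having to visit it.

**(ii)** *It is a route from $g$ to $\tau$ of cost $L+q$.* The function $\mu_{S_3,g}(\bar y)P(y_j,x_\tau)$ is a product of at most $q$ transitions along a path. Multiply it by the weights $\chi_3$ and $\lambda(y_j)$, and sum out the fresh variables.

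**(iii)** *The function $\rho\,d(x_g)/d(x_\tau)$ is a route from $\tau$ to $g$ of cost $L+q$.* By reversibility, the factor $d(x_g)/d(x_\tau)$ turns the product of transitions in (ii) into the product along the reversed path.

**Definition of $\chi$.** Let $\psi(z)=(1-(1-z)^J)^2$, which maps $[0,1]$ into itself, and set

$$
\chi=\chi_1\,\chi_2\,\lambda(x_j)\,\psi(\rho).
$$

The functions $\psi$, $\psi_1(z)=\psi(z)/z$ and $\psi_2(z)=\psi(z)/z^2$ are integer polynomials. Each has degree at most $2J$, and the absolute values of its coefficients sum to at most $4^J$. By (i), evaluating any of them at $\rho$ gives a weight of cost $2JL+2J$. So $\chi$ is a weight of cost $2L+2JL+2J\le8JL$, which proves (a).

**Proof of (b).** If $a\in S_2$, then $\mu_{S,a}=\mu_{S_2,a}P(x_j,x_\tau)\mu_{S_1,\tau}$. Hence

$$
\chi\mu_{S,a}=\big[\chi_2\mu_{S_2,a}\big]\,\big[\rho\big]\,\big[\chi_1\mu_{S_1,\tau}\big]\cdot\hat P(x_j,x_\tau)\,\psi_1(\rho).
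$$

The brackets are routes $a\to g$, $g\to\tau$ and $\tau\to\tau$.

If $a\in S_1$, reversibility gives

$$
\mu_{S,a}=\mu_{S_1,a}\,P(x_\tau,x_j)\,\mu_{S_2,j}
=\mu_{S_1,a}\,\frac{d(x_g)}{d(x_\tau)}\,\mu_{S_2,g}\,P(x_j,x_\tau).
$$

Hence

$$
\chi\mu_{S,a}=\big[\chi_1\mu_{S_1,a}\big]\Big[\rho\,\frac{d(x_g)}{d(x_\tau)}\Big]\big[\chi_2\mu_{S_2,g}\big]\,\big[\rho\big]\cdot\hat P(x_j,x_\tau)\,\psi_2(\rho).
$$

The brackets are now routes $a\to\tau$, $\tau\to g$, $g\to g$ and $g\to\tau$.

In both cases the brackets together pass through all of $S$, and the remaining factors form a weight. By Lemma A.1 the product is a route of cost at most $4L+2q+2JL+2J\le8JL$.

**Proof of (c).** Evaluate $\chi_3$ on the restriction of $\bar x$ to $S_3$. Since all factors lie in $[0,1]$,

$$
1-\chi\le\sum_{i=1}^3(1-\chi_i)+\big(1-\lambda(x_j)\big)+\chi_3\,\lambda(x_j)\big(1-\psi(\rho)\big).
$$

We sum this against $\mu_S$ over tuples that respect $\prec$. By induction, the first three terms contribute at most $3\cdot4^{s-1}c/J$.

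Every such tuple of positive mass has $x_\tau\in R(x_j)\cap R(x_g)$. The fourth term therefore contributes at most

$$
\sum_{x:\,\deg x\ge J}\pi(x)\sum_{y\in R(x)}P(x,y)\le c/J.
$$

For the last term, keep only the condition $x_\tau\in R(x_g)$ and take the marginal on the path from $g$ to $\tau$. By the definition of $\rho$, the contribution is at most

$$
\sum_x\pi(x)\sum_{y\in R(x)}\rho(x,y)\big(1-\psi(\rho(x,y))\big)\le2c/J,
$$

because $z(1-\psi(z))\le2z(1-z)^J\le2/J$ on $[0,1]$. The total is at most $(3\cdot4^{s-1}+3)c/J\le4^sc/J$. ∎

*Proof of Theorem 3.1.* The reader does not know the order on $V$, so we combine all orders of each tree $S$ with at most $q$ nodes. Let $\chi_\prec$ be given by Lemma A.2, and put

$$
\chi_S=1-\prod_\prec(1-\chi_\prec).
$$

Every tuple respects some order, and $0\le1-\chi_S\le1-\chi_\prec$ for each order. By (c),

$$
\sum_{\bar x}(1-\chi_S)\mu_S\le q!\,4^qc/J. \tag{5}
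$$

Expanding the product writes $\chi_S$ as a signed sum of fewer than $2^{q!}$ nonempty products of the $\chi_\prec$. In each product, apply (b) to one factor and (a) to the others. With $L^*=2\,q!\,(8J)^{q-1}$, it follows that $\chi_S\mu_{S,a}$ is a sum of at most $2^{L^*}$ terms of length at most $L^*$. Each starts at $a$ and passes through all of $S$.

Now replace $\Psi_F$ in (3) by $\Psi_F\prod_S\chi_S$, where $S$ ranges over the components of $F$. By (2) and (5), the absolute change in value, averaged over uniform $v$, is at most

$$
q!\cdot q\cdot2c\cdot q!\,4^qc/J.
$$

This is at most $\epsilon$ for $J=\lceil2q(q!)^24^qc^2/\epsilon\rceil$.

Expand each $\chi_S\mu_{S,a}$, where $a$ is the root of $S$, into terms (4), and sum over $\bar x$. Each variable $x_i$ becomes the position of a walk at a fixed time. The modified value is then a sum of at most $q!\,2^{qL^*}$ expectations. Each is the expectation of a function, bounded by $1$, of the $J$-capped view of at most $q$ independent uniform walks of length at most $L^*$. The first walk starts at $v$ and the others start at uniform vertices.

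Run $q$ segments of length $L^*$, and let the reader add up these functions, evaluating each on the appropriate initial parts. Taking $l=q(L^*+1)+J$ gives all the stated bounds. If every forest that occurs is connected, only the first segment is used. ∎

#### A.1.3 Proof of Theorem 3.2 (Section 3.1)

Fix an order with $|R_r(x)|\le c$ for all $x$, and put $\eta=\epsilon/(4q^2c^2)$. For the analysis, draw the tree sample $\bar x$ in advance and reveal it one node at a time.

Call $\bar x$ *good* if $P^t(x_i,x_m)\ge\eta$ whenever nodes $i,m$ are at distance $t$ in $S$ and $x_m\in R_r(x_i)$. Under $\mu_S$, a given ordered pair violates this with probability at most $c\eta$. By (2), a sample with a uniform root fails to be good with probability at most $2q^2c^2\eta=\epsilon/2$.

Say that $j$ *dominates* $i$ if $d(x_j)$ is the maximum of $d(x_m)$ over the path from $i$ to $j$ in $S$. For a good sample this implies

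$$
P^{\mathrm{dist}(i,j)}(x_i,x_j)\ge\eta^2. \tag{6}
$$

To see this, choose $m$ on the path with $x_m$ largest in the fixed order. Then $x_m\in R_r(x_i)\cap R_r(x_j)$, so $P^{\mathrm{dist}(i,m)}(x_i,x_m)\ge\eta$. With $t=\mathrm{dist}(m,j)$, we also have

$$
P^t(x_m,x_j)=P^t(x_j,x_m)\,\frac{d(x_j)}{d(x_m)}\ge\eta.
$$

Call a revealed node *open* if it has an unrevealed child. The walker keeps a current node $i$, initially the root, with its bookmark at $x_i$. It maintains the invariant that every open node dominates $i$. While an open node exists, it acts as follows.

- If $i$ is open, it reveals a child $j$ by taking one step. If $d(x_j)\le d(x_i)$, it makes $j$ current. Otherwise it returns to the bookmark. Both cases preserve the invariant.
- If $i$ is not open, it picks an open node $j$ with $d(x_j)$ smallest. It runs walks of length $\mathrm{dist}(i,j)$ from the bookmark until one ends at $x_j$, and makes $j$ current. For any open $j'$, the path from $j$ to $j'$ lies in the union of their paths to $i$. So $j'$ dominates $j$.

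Every search is followed by a reveal, so there are at most $q$ searches. By (6), the expected number of steps on a good sample is at most $2q+q^2/\eta^2$. Stop after $2/\epsilon$ times this number of steps. By Markov's inequality, the total failure probability is at most $\epsilon$. ∎

#### A.1.4 Proof of Theorem 3.3 (Section 3.1)

For a symmetric function $K$ on pairs of points of a finite probability space, and a graph $F$, let

$$
t(F,K)=\mathbb E\prod_{ab\in E(F)}K(\sigma_a,\sigma_b),
$$

where the $\sigma_a$ are independent random points. Say that $F$ has *width at most $p$* if its vertices can be ordered so that every initial segment contains at most $p$ vertices with a neighbor outside the segment. This property passes to subgraphs.

**Lemma A.3.** For every $p$ there are symmetric functions $K_+,K_-$ with values in $[-1,1]$ and a tree $T$ such that $t(T,K_+)\ne t(T,K_-)$, while $t(F,K_+)=t(F,K_-)$ for all $F$ of width at most $p$.

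*Proof.* Let $T$ be the complete binary tree of height $h\ge1$, where $2^{h+1}>2(2h+1)^{3p}$. A random point is a pair $(u,\xi)$. Here $u$ is a uniform node of $T$, and $\xi$ assigns signs to the edges at $u$, uniformly subject to having product $1$. Put

$$
K_+\big((u,\xi),(u',\xi')\big)=\xi_{uu'}\,\xi'_{uu'}
$$

if $uu'$ is an edge, and $0$ otherwise. Define $K_-$ in the same way, with the sign reversed over one fixed edge $e_0$.

Given a homomorphism $\gamma:F\to T$, call a vertex $x$ *odd* if, for each edge $e$ at $\gamma(x)$, an odd number of edges at $x$ map to $e$. Define *even* likewise. Averaging over the signs shows that $|V(T)|^{|V(F)|}\,t(F,K_+)$ counts the homomorphisms for which every vertex is odd or even. For $K_-$, the same homomorphisms are counted with the sign $(-1)^{|\gamma^{-1}(e_0)|}$. The identity map of $T$ has sign $-1$, so the two values differ at $F=T$.

Suppose that $F$ has width at most $p$ and that some counted $\gamma$ has sign $-1$. For each edge $uu'$ of $T$, the number of edges over it has the parity of the number of odd vertices over $u$, and also of the number over $u'$. Since $T$ is connected, every node has an odd number of odd vertices over it.

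For an initial segment $A$, let $Z(A)$ be the set of nodes of $T$ over which $A$ has an odd number of odd vertices. As $A$ grows, $Z(A)$ goes from $\emptyset$ to $V(T)$, changing by at most one node at a time. So $|Z(A)|$ takes all $2^{h+1}$ values from $0$ to $|V(T)|$.

If an edge $uu'$ has exactly one end in $Z(A)$, then an odd number of edges over it leave $A$. One of the at most $p$ boundary vertices of $A$ therefore lies over $u$ or $u'$. Hence at most $3p$ edges of $T$ leave $Z(A)$.

The size of such a set is $0$ or $|V(T)|$, plus a signed sum of the sizes of the subtrees below those edges. Subtrees below edges have only $h$ possible sizes. This allows at most $2(2h+1)^{3p}$ values, a contradiction. ∎

*Proof of Theorem 3.3.* Apply Lemma A.3 with $p=2k+2$, and put $W_\pm=(1+K_\pm)/2$. Expanding $K_\pm=2W_\pm-1$ shows that some subtree $T'$ of $T$ has $t(T',W_+)\ne t(T',W_-)$.

**Two random graphs.** Assume $D\ge3$. Call the vertices of $H$ *hubs*, and call the paths that replace its edges *links*. To *cut* a link, delete all its edges except the first and the last. This leaves the neighborhoods of the hubs unchanged.

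Give the hubs independent random points $\sigma_a$. Given these points, keep each link $ab$ intact with probability $W_\pm(\sigma_a,\sigma_b)$, independently, and cut it otherwise. Call the resulting graph $G_\pm$.

**An MPNN separates them.** Root $T'$, and define functions on hubs recursively by

$$
f_i(a)=\prod_{j\text{ child of }i}\ \frac1{d(a)}\sum_{b:\ ab\text{ intact}}f_j(b).
$$

An MPNN that reads $\min(\deg v,3)$ can compute each inner average. Let $z_{-1}=0$, and let $z_0$ equal $f_j$ on hubs and $0$ elsewhere. Set

$$
z_{t+1}(v)=2\sum_uP(v,u)z_t(u)-z_{t-1}(v)
$$

at vertices of degree two, and $z_{t+1}(v)=0$ elsewhere.

Number an intact link from $a$ to $b$ by $0,\dots,r+1$. Induction on $t$ gives

$$
z_t(m)=f_j(a)\,\mathbf 1[m=t]+f_j(b)\,\mathbf 1[m=r+1-t],\qquad0\le t\le r.
$$

Since $r\ge2$, the neighbor of $a$ on this link holds $f_j(b)$ at time $r$. Inner vertices of cut links hold $0$. One more mean aggregation at $a$ gives the required average.

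Finally, each neighbor of a hub $a$ outputs $f_{\mathrm{root}}(a)$, and all other vertices output $0$. Clipping the output to $[-1,1]$ defines an MPNN $\phi$ on all graphs. It depends only on $k$ and $r$.

The number $f_{\mathrm{root}}(a)$ is the probability that a tree sample of shape $T'$ in $H$, rooted at $a$, uses only intact links. That sample is injective with probability $1-O(1/D)$. Therefore

$$
\mathbb E\phi(G_\pm)=\frac{2|E(H)|}{|V(H)|+r|E(H)|}\Big(t(T',W_\pm)+O(1/D)\Big).
$$

The fraction is at least $2/(r+1)$. For large $D$, the two expectations thus differ by at least a constant $\delta=\delta(k,r)>0$.

**A short walker does not.** Consider a walker with $B$ steps. A link is *touched* if one of its inner vertices is visited. A hub is *held* while the walker or a bookmark is at that hub or inside one of its links. At most $p$ hubs are held at once. Call a run *fresh* if no hub is held again after it has ceased to be held.

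A hub can become held after the start in only two ways.

- The walker steps from another hub into a random link. This selects a given hub with probability at most $1/D$.
- The walker jumps to a uniform vertex. This selects a given hub $a$ with probability $(1+r\deg a)/(|V(H)|+r|E(H)|)\le2/D$.

At most $2(B+1)$ hubs are ever held. So the run fails to be fresh with probability at most $4(B+1)^2/D$.

In a fresh run, let $F\subseteq H$ be the graph of touched links. Each hub is held during one time interval, and the intervals of the two ends of an edge of $F$ intersect. Order the vertices of $F$ by the starts of their intervals. If a hub in an initial segment has a neighbor outside it, that hub is held when the next interval starts. Hence $F$ has width at most $p$.

Specify a run by its decisions, its visited vertices, and the status of every touched link. Views and transition probabilities along the run depend only on these data. Its probability is therefore a factor common to $G_+$ and $G_-$, times the probability of the specified statuses. The latter is a linear combination of the values $t(F',K_\pm)$ for $F'\subseteq F$, with the same coefficients for both signs.

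By Lemma A.3, each fresh run is equally likely in the two models. The laws of the output are thus within total variation distance $4(B+1)^2/D$. We may clip the output to $[-1,1]$, since this does not increase its error. If the walker $\epsilon$-approximates $\phi$, then

$$
\delta\le2\epsilon+8(B+1)^2/D.
$$

Taking $\epsilon=\delta/4$ proves the theorem. ∎

#### A.1.5 Proof of Theorem 3.4 (Section 3.1)

We need a standard observation to arrange that $r\ge2$.

**Lemma A.4.** For large $m$, every graph of minimum degree at least $2m^2$ contains $H^{(1)}$ for some $H$ of average degree at least $m/2$.

*Proof.* Let the graph have $N$ vertices, and put each into a set $Y$ independently with probability $1/m$. By the Chernoff and Markov inequalities, some outcome has $|Y|\le2N/m$ and has at least $N/2$ vertices outside $Y$ with at least $m$ neighbors in $Y$.

Go through these vertices, assigning to each a pair of its neighbors in $Y$ that has not been assigned before. If this is ever impossible, we have found $K_m^{(1)}$. Otherwise the assigned pairs form a graph on $Y$ with at least $N/2$ edges. ∎

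*Proof of Theorem 3.4.* For part 1, approximate $\phi$ by a sampler, apply Theorem 3.1 with a bound on $\mathrm{wcol}_q$ over $\mathcal C$, and average predictions.

For part 3, approximate $\phi$ by a sampler and use (3) with $v$ uniform. Estimate each of its finitely many expectations from a constant number of samples. Draw each tree by Theorem 3.2, after a jump to a uniform vertex. Here $c=n^{o(1)}$, and all other parameters are constant.

For part 2, there is an $r$ such that the graphs $H$ with $H^{(r)}\in\mathcal C$ have unbounded average degree. Passing to subgraphs, they also have unbounded minimum degree. By Lemma A.4 and the identity $(H^{(1)})^{(r)}=H^{(2r+1)}$, the same holds for $2r+1$. Applying this twice, we may assume $r\ge2$. Theorem 3.3 now applies with $D$ arbitrarily large.

For part 4, there is an $r$ with $K_N^{(r)}\in\mathcal C$ for all $N$. Since $K_N^{(1)}\subseteq K_{N^2}$, we may again assume $r\ge2$. The graph $K_N^{(r)}$ has $\Theta(N^2)$ vertices, and Theorem 3.3 gives $\Omega(\sqrt N)$ steps. ∎

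#### A.1.6 Proof of Theorem 3.5 (Section 3.2)

Let $\nu_1$ be uniform on $\{\frac14,\frac34\}$. Let $\nu_2$ give mass $\frac34$ to $\frac12$, and mass $\frac18$ to each of $0$ and $1$. Both laws are symmetric about $\frac12$ and have second moment $\frac5{16}$.

**The graphs.** Let $N$ be a multiple of $16$. A *block* has a red top vertex, a blue top vertex, and $N$ middle vertices. Each middle vertex $g$ is joined to the tops by $N$ paths of length two, of which a fraction $p_g$ end at the red top. Attributes mark the roles and colors. Blocks are planar.

Each graph consists of $N$ disjoint blocks. In $G_N$, the values $p_g$ have empirical law $\nu_1$ in half of the blocks and $\nu_2$ in the other half. In $G'_N$, they have empirical law $\bar\nu=(\nu_1+\nu_2)/2$ in every block. In both graphs, tops have degree $N^2/2$, middle vertices have degree $N$, and midpoints of paths have degree two. In particular, MDLR coincides with the uniform walk.

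**The network.** An MPNN computes $p_g$ and applies a continuous function that equals $1$ on $\{\frac14,\frac34\}$ and $0$ on $\{0,\frac12,1\}$. Each top averages the results over its paths and obtains a number $m$. This number is $0$ or $1$ in $G_N$, and it is $\frac12$ in $G'_N$. Every midpoint outputs $4m(1-m)$ for its top, and other vertices output $0$. Then $\phi(G_N)=0$ and $\phi(G'_N)\to1$.

**The records.** With probability $1-o(1)$, all of the following hold.

- The walks start at midpoints in different blocks.
- Every step from a top or middle vertex, other than a restart, selects a new path.
- Every path selected from a top belongs to a middle vertex none of whose paths has been visited.

In both graphs, the middle vertex next to an origin has $p_g\sim\bar\nu$, and the origin lies on a red path with probability $p_g$. Condition on these data.

Every other middle vertex is met during a single passage, and its parameter affects the record only through the color of the path by which that passage ends. In the first setting, an excursion to a midpoint and back has probability $\frac12$ and does not reveal a color. In the second setting there are no such excursions.

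A passage that begins at one top ends on a path to the same top with probability $\mathbb Ep_g^2/\mathbb Ep_g=\frac58$. This holds for each of $\nu_1$, $\nu_2$ and $\bar\nu$, and distinct passages are asymptotically independent. The records therefore have the same law up to $o(1)$. ∎

#### A.1.7 Proof of Theorem 3.6 (Section 3.2)

Let $J\ge2$. Markov's polynomial inequality states that $|f'(0)|\le4J^2\max_{[0,1/2]}|f|$ for polynomials $f$ of degree at most $J$. So the function $z$ has uniform distance at least $1/(4J^2)$ from the span of $z^2,\dots,z^J$ on $[0,\frac12]$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on this interval, of total variation $1$, with

$$
\int z\,d\nu\ge\frac1{4J^2},\qquad\int z^j\,d\nu=0\quad(2\le j\le J). \tag{7}
$$

Write $d\nu=s\,d|\nu|$, where $s(z)=\pm1$.

**Two random graphs.** Take $N$ disjoint blocks, each with one *sink* and $N$ clusters. Each cluster has an independent parameter $z\sim|\nu|$ and three *hubs*. It also has $\lfloor zN\rfloor$ *tripods*, each adjacent to all three hubs. Every hub is joined to the sink by $N-\lfloor zN\rfloor$ paths of length two. The graph has treedepth at most five.

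Attributes mark the roles, and each hub also carries a sign. The three signs of a cluster are uniform subject to having product $\xi\,s(z)$, where $\xi$ is a uniform sign. In model 1, all clusters of a block share $\xi$. In model 2, it is independent for each cluster.

**The sampler.** It takes one step from its input vertex and outputs $0$ unless it reaches a sink. From a sink it runs two independent branches and outputs the product of their values.

A branch takes three steps and then draws three neighbors of its endpoint. If the endpoint is a tripod and the three neighbors are distinct, its value is the product of their signs. Otherwise its value is $0$. In total the sampler uses $14$ vertices.

As $N\to\infty$, the mean of a branch tends in probability to $0$ in model 2. In model 1 it tends to

$$
\frac\xi9\cdot\frac{\int z(1-z)\,d\nu}{\int(1-z)\,d|\nu|}.
$$

From a uniform input, a sink is reached with probability at least $\frac38-o(1)$. By (7), the expectations of $\phi$ in the two models differ by at least $\beta J^{-4}-o(1)$, for an absolute constant $\beta>0$.

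**The walks.** Fix the total number $B$ of steps and the degree cap, and let $N\to\infty$. Different walks start in different blocks with probability $1-o(1)$. The cluster of an origin has the same law in both models, including its signs. Every departure from a sink begins a *visit* to a new cluster, whose parameter is biased by $1-z$. Given the data of the origin and, in model 1, the sign $\xi$ of the block, these visits are asymptotically independent. A restart only truncates a visit, so it suffices to compare complete visits.

Consider a visit that leaves hubs $m$ times, $j$ of them into tripods. Given $z$, the limiting probability of its pattern, including the initial bias, is a constant times $z^j(1-z)^{m-j+1}$. Named neighbors add nothing, since adjacency is determined by that pattern.

If the visit meets at most two hubs, their signs are uniform in both models. If it meets all three, then $j\ge2$. The probabilities of its record in the two models then differ by a multiple of

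$$
\int z^j(1-z)^{m-j+1}\,d\nu,
$$

which vanishes for $m<J$ by (7).

Each departure from a hub reaches the sink in two steps with probability at least $\frac14$. So $m\ge J$ has probability at most $(3/4)^{J-1}$. There are at most $B$ visits, and the records are therefore within total variation distance $B(3/4)^{J-1}+o(1)$.

Clip the predictor to $[-1,1]$ and let $N\to\infty$. If the predictor $\epsilon$-approximates $\phi$, then

$$
\beta J^{-4}\le2\epsilon+2B(3/4)^{J-1}.
$$

Taking $J=\lfloor(\beta/(4\epsilon))^{1/4}\rfloor$ gives $B\ge\epsilon\,(4/3)^{J-1}=\exp(\Omega(\epsilon^{-1/4}))$. ∎

### A.2 Limitations and Future Work

These results concern what a reader can represent. We do not show that training finds it, and the constants in Theorem 3.1 are too large for direct use. The vertex-level guarantee is an average over vertices, and sum aggregation is not covered.

Theorem 3.1 records capped degrees, and Theorem 3.2 compares exact degrees. We do not know whether anonymization and named neighbors alone suffice on every class of bounded expansion. The converse statements in Theorem 3.4 need closure under subgraphs, and a classification of hereditary classes, which include many dense families, remains open.
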